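# On spike and slab multiple testing with an arbitrary joint slab

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw a vector from any distribution on $\mathbb R^n$ and erase its coordinates independently, with a common probability that has a suitable Beta distribution. We show that, under the resulting prior, the Bayes rule for the loss $\mathrm{FDP}+t\,\mathrm{FNP}$, $t\le1/2$, has false discovery rate at most $t$ at every fixed parameter of the Gaussian sequence model and for every $n$. Nothing is assumed about the initial distribution, the sparsity or the signal strength. The result extends to misspecified models with independent nulls, including regression with independent covariates of known law. We also prove an oracle inequality for the power. It shows that these Bayes rules reach the sharp multiple testing boundary of any bounded class of signals whose strength diverges.

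*AMS classification:* 62C10, 62G10. *Keywords:* frequentist analysis of Bayesian procedures, false discovery rate, structured sparsity, oracle inequality.

## 1. Introduction

### 1.1. Context

A main reason to use Bayesian methods in multiple testing is that a prior can describe structure. Signals may come in runs, gather in a few regions or follow covariates, and the posterior learns such patterns from the data. It is also widely held that a prior on the proportion of signals corrects for multiplicity automatically [12, 22].

These two ideas are in tension. A flexible prior may find patterns in the noise, and a wrong prior may put signals where there are none. We ask whether a Bayesian decision rule can control the frequentist false discovery rate (FDR, [7]) whatever structure its prior describes.

### 1.2. Setting

We observe
$$X_i=\theta_{0,i}+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$
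with independent standard Gaussian $\varepsilon_i$, and test the hypotheses $H_{0,i}:\theta_{0,i}=0$. The vector $\theta_0\in\mathbb R^n$ is deterministic and arbitrary.

### 1.3. Frequentist control of Bayesian procedures

Castillo and Roquain [10] studied (1) with an i.i.d. spike and slab prior, a heavy-tailed slab and a weight chosen by marginal maximum likelihood. Their bounds hold for $n$ large, uniformly over vectors with at most $n^\upsilon$ nonzero entries, $\upsilon<1$. Thresholding posterior null probabilities then gives a vanishing FDR, and thresholding $q$-values at $t$ gives an FDR at most $Ct\log(1/t)$.

Later work treated the cumulative rule of [23] for strong signals [2], the sharp minimax boundary for unstructured signals [3], and the horseshoe [6]. These results are asymptotic, and the coordinates are i.i.d. given one hyperparameter.

For structured priors such as hidden Markov models, the guarantees of [1, 24] assume that the signal is drawn from the model. Uniform FDR control in structured settings was proposed as a goal in [10, Section 1.9]. The introduction of [6] still notes the absence of a theory for fixed signals in the hidden Markov case.

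### 1.4. Spike and slab priors with a joint slab

Let $\Gamma$ be any probability distribution on $\mathbb R^n$, which we call the *slab*. Its coordinates may be dependent, may have atoms at zero, and may involve any hierarchy of latent variables. For $c>0$, define the prior $\Pi=\Pi_\Gamma$ as the law of $\theta$ in
$$\vartheta\sim\Gamma,\qquad w\mid\vartheta\sim\mathrm{Beta}(1,ck+1),\qquad b_i\mid w,\vartheta\overset{\text{iid}}\sim\mathrm{Bernoulli}(w),\qquad\theta_i=b_i\vartheta_i, \tag{2}$$
where $k$ is the number of nonzero entries of $\vartheta$. When $\Gamma$ has i.i.d. continuous coordinates, this is the beta-binomial spike and slab prior of [11]. Our default is $c=4$.

### 1.5. Aim and results of the paper

Let FDP be the proportion of false discoveries and FNP the proportion of missed signals. We study the Bayes rule $\hat R_t$ for the prior (2) and the loss $\mathrm{FDP}+t\,\mathrm{FNP}$. With $c=4$, the results are as follows.

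- Theorem 1 shows that, for all $n\ge1$ and $t\le1/2$,
$$\sup_\Gamma\ \sup_{\theta_0\in\mathbb R^n}\mathrm{FDR}(\theta_0,\hat R_t)\le t. \tag{3}$$
- Theorem 2 shows that, under a prior mass condition, $\hat R_t$ is almost as powerful as any competitor that is given a slightly weaker signal. This yields an explicit prior that adapts to an unknown clustering of the signals, with the sharp constant.
- Theorem 3 shows that, for any finite family of procedures, a single slab competes with all of them at every bounded parameter.
- Theorem 4 extends (3) to general and misspecified models.

The loss matters. Under the same class of priors, thresholding or averaging posterior null probabilities can give an FDR arbitrarily close to one (Proposition 1).

### 1.6. Organisation and notation

Section 2 defines the procedure and Section 3 states the main results. Section 4 treats other rules, and Section 5 is a discussion. Proofs are in Sections 6 and 7.

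We write $[n]=\{1,\dots,n\}$ and $S_\theta=\{i:\theta_i\ne0\}$, and set $s_\theta=|S_\theta|$ and $\mu_\theta=\min_{i\in S_\theta}|\theta_i|$. For $s\ge1$ and $\mu>0$, let
$$\Theta(s,\mu)=\{\theta\in\mathbb R^n:s_\theta=s,\ \mu_\theta\ge\mu\}.$$
The law of $X$ with mean $\theta$ is $P_\theta$, and $P_\Gamma=\int P_\theta\,d\Gamma(\theta)$. The Gaussian upper tail function is $\overline\Phi$, and KL is the Kullback–Leibler divergence. The letter $C$ denotes numerical constants.

### 1.7. Relevance and novelty of the approach

A working model can be given finite-sample validity by adding a frequentist device to it. Examples are masking [17], cross-weighting [15], conditional randomisation [4], and optimisation under FDR constraints [18, 21]. In (3) the procedure is the exact minimiser of the posterior risk, with no calibration step.

The loss and the form of its Bayes rule are due to Wu and Peña [26]. The last step in the proof of (3) is the self-consistency argument of [8, 25] for compound e-values [16]. What is new is that the posterior of an arbitrary joint slab produces such e-values, and that Bayes optimality forces self-consistency.

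The first of these facts comes from an integrated form of the score equation for $w$. Castillo and Roquain noticed that this equation links the numerator and the denominator of the FDR, and suggested that the link is more general [10, Section 6]. Lemmas 1 and 3 give one general form of it.

The power analysis borrows Gaussian data splitting [20], the Donsker–Varadhan inequality and Nash's fixed point map [19]. These appear only in the proofs.

## 2. Preliminaries

### 2.1. Procedures and risks

A procedure is a measurable rejection set $R=R(X)\subset[n]$. Let
$$\mathrm{FDP}(\theta,R)=\frac{|R\setminus S_\theta|}{1\vee|R|},\qquad\mathrm{FNP}(\theta,R)=\frac{|S_\theta\setminus R|}{1\vee|S_\theta|}.$$
Their expectations under $P_\theta$ are $\mathrm{FDR}(\theta,R)$ and $\mathrm{FNR}(\theta,R)$. As in [3, 5, 10], the combined risk is $\mathfrak R=\mathrm{FDR}+\mathrm{FNR}$.

### 2.2. Posterior, $\ell$-values and $u$-values

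We use $\Pi[\,\cdot\mid X]$ for both posterior probabilities and posterior expectations, and abbreviate $S_\theta$ to $S$ inside them. Define
$$\ell_i=\Pi[i\notin S\mid X],\qquad u_i=\Pi\Big[\frac{\mathbf 1\{i\in S\}}{1\vee|S|}\,\Big|\,X\Big].$$
The $\ell$-value is the usual local fdr. It is positive, since $\Pi(\theta=0)>0$. The $u$-value is the share of coordinate $i$ in the set of signals, and $\sum_iu_i\le1$.

For $R\subset[n]$, put
$$f(R)=\frac1{1\vee|R|}\sum_{i\in R}\ell_i,\qquad\tau(R)=\sum_{i\in R}u_i.$$
These are the posterior means of the FDP of $R$ and of the proportion of signals that $R$ contains.

### 2.3. The Bayes rule and its Bayes FDR

Let $t\in(0,1)$. The posterior mean of $\mathrm{FDP}+t\,\mathrm{FNP}$ is $f(R)-t\tau(R)+t\,\Pi[S\neq\emptyset\mid X]$. The Bayes rule is therefore
$$\hat R_t\in\operatorname*{argmin}_{R\subset[n]}\ \{f(R)-t\,\tau(R)\}. \tag{4}$$
All results hold for every measurable way of breaking ties. Comparison with $R=\emptyset$ gives
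$$f(\hat R_t)\le t\,\tau(\hat R_t)\le t. \tag{5}$$
Thus the FDR is at most $t$ on average over the prior. This alone says nothing about a given $\theta_0$.

## 3. Main results

Problem (4) is solved by sorting [26].

> **Algorithm `BayesR`**
>
> Input: data $X$, slab $\Gamma$, level $t$. Output: $\hat R_t$.
>
> 1. Compute $\ell_i$ and $u_i$ under the prior (2).
> 2. For $0\le r\le n$, let $R_r$ contain the indices of the $r$ smallest values of $\ell_i-tru_i$.
> 3. Return the set $R_r$ that minimises $f(R_r)-t\tau(R_r)$.

**Theorem 1.** *For every $n\ge1$, every slab $\Gamma$, every $c>0$ and every $\theta_0\in\mathbb R^n$,*
$$E_{\theta_0}\sum_{i:\,\theta_{0,i}=0}\frac{u_i}{\ell_i}\le\frac1c, \tag{6}$$
*and for all $t\in(0,1)$,*
$$\mathrm{FDR}(\theta_0,\hat R_t)\le\frac{2t}{c(1-t)}. \tag{7}$$
*In particular, the FDR is at most $t$ when $c=4$ and $t\le1/2$.*

The slab may be a hidden Markov model, a spatial field or a nonparametric mixture driven by covariates. Its hyperparameters are learnt from the same data that are tested, and $\theta_0$ need not lie in its support. None of this affects the bound.

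**Remark 1.** Inequality (6) says that the variables $cn\,u_i/\ell_i$ are compound e-values in the sense of [16]. For an i.i.d. continuous slab they agree with the coordinatewise Bayes factors up to a factor between $c/(c+1)$ and $1$, so (6) is elementary. For a general slab, each of them can depend strongly on all the observations.

We now turn to power, and take $c=4$ until Theorem 4. For a finite nonempty family $\mathcal F$ of procedures, let
$$\mathfrak R_{\mathcal F}(\theta)=\min_{R\in\mathcal F}\mathfrak R(\theta,R).$$
This is the risk of an oracle who knows $\theta$ and picks the best member of $\mathcal F$. The members of $\mathcal F$ are arbitrary and need not control the FDR.

Say that a distribution $\Gamma_0$ on $\Theta(s,\mu)$ satisfies the *prior mass condition with constant $H\ge0$* if there is a random pair $(\theta_0,\theta')$ such that
$$\theta_0\sim\Gamma_0,\qquad s_{\theta'}\le s,\qquad E\|\theta_0-\theta'\|_2^2\le s,\qquad\Gamma\ge e^{-H}\,\mathrm{Law}(\theta'). \tag{8}$$

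**Theorem 2.** *Under (8), for all $t,\rho\in(0,1)$ and every finite family $\mathcal F$,*
$$\int\mathrm{FNR}(\theta_0,\hat R_t)\,d\Gamma_0(\theta_0)\le\int\mathfrak R_{\mathcal F}(\rho\theta_0)\,d\Gamma_0(\theta_0)+C\sqrt{\frac{s+H+\log|\mathcal F|}{t\,(1-\rho^2)\,s\mu^2}}.$$

The procedure does not depend on $\Gamma_0$, $\rho$ or $\mathcal F$. When $\Gamma_0$ is a point mass, (8) asks for prior mass near $\theta_0$, as in the theory of contraction rates [13].

The handicap $\rho$ given to the oracle is very small. Suppose that $H+\log|\mathcal F|=O(s)$ and $\mu\to\infty$. Take $1-\rho^2=v/\mu^2$, where $v\to\infty$ and $v=o(\mu)$. For fixed $t$ the remainder tends to zero, while $\rho\mu=\mu-o(1)$. The transition of the minimax risk in [3] takes place on the scale $\mu+O(1)$, so it is not affected.

Condition (8) is easy to check for the following slabs. Given a distribution $\pi$ on subsets of $[n]$, let $\Gamma_\pi$ draw a support from $\pi$ and fill it with independent standard Cauchy variables. Suppose that $\Gamma_0$ is carried by $\Theta(s,\mu)\cap[-B,B]^n$, with $B\ge2$, and let $\pi_0$ be the law of $S_{\theta_0}$. We show in Section 7.4 that
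$$\pi\ge e^{-H_0}\pi_0\quad\Longrightarrow\quad\text{(8) holds for }\Gamma=\Gamma_\pi\text{ with }H=H_0+5s\log B. \tag{9}$$

For example, let $\pi$ be a two-state Markov chain with a fair initial state and independent uniform priors on its two transition probabilities. Let $\pi_0$ be any homogeneous two-state chain conditioned on having $s$ signals, an event of probability $p$. Then $H_0=\log(2n^2/p)$ is admissible, because $\int_0^1x^a(1-x)^b\,dx\ge\max_xx^a(1-x)^b/(a+b+1)$ for integers $a,b\ge0$.

Symmetry turns Theorem 2 into a statement about each fixed signal. Let $G$ be a group of permutations of $[n]$, and let $O_G(k)$ be its number of orbits on subsets of size $k$. Define $\pi_G$ by drawing $k\in[n]$ with probability proportional to $2^{-k}$, then one of these orbits uniformly, then a uniform set in that orbit.

**Corollary 1.** *With the slab $\Gamma_{\pi_G}$, for all $t,\rho,\mathcal F$, all $B\ge2$ and every $\theta_0\in\Theta(s,\mu)\cap[-B,B]^n$,*
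$$\mathrm{FNR}(\theta_0,\hat R_t)\le\max_{g\in G}\mathfrak R_{\mathcal F}(\rho\,g\theta_0)+C\sqrt{\frac{s\log B+\log O_G(s)+\log|\mathcal F|}{t\,(1-\rho^2)\,s\mu^2}}.$$

**Corollary 2.** *Let $n=2^d\to\infty$, let $G$ be the automorphism group of the binary tree with leaves $[n]$, and use the slab $\Gamma_{\pi_G}$. Fix $b\in\mathbb R$. Let $s\le m\le n$, $q\ge1$ and $B\ge2$ depend on $n$ in such a way that*
$$\mu=\sqrt{2\log(m/s)}+b,\qquad\log(B\log n)=o(\mu),\qquad q\log^2n=O(s).$$
*Consider the vectors $\theta_0\in\Theta(s,\mu)\cap[-B,B]^n$ whose support lies in some union of $q$ intervals of total length at most $m$. Uniformly over these, for fixed $t\le1/2$ or for $t\to0$ slowly enough,*
$$\mathrm{FDR}(\theta_0,\hat R_t)\le t,\qquad\mathrm{FNR}(\theta_0,\hat R_t)\le\overline\Phi(b)+o(1).$$

The slab does not depend on $s,m,q,b,B$ or the intervals. By [3, Theorem 1], $\overline\Phi(b)+o(1)$ is the minimax $\mathfrak R$-risk over $\Theta(s,\mu)$ in dimension $m$, which is the problem faced by someone who is told the intervals. For $s=n^{0.5}$ and $m=n^{0.6}$, the boundary is $\sqrt{0.2\log n}$. Procedures with a common threshold, such as Benjamini–Hochberg and those of [10], need signals of size $(1-o(1))\sqrt{\log n}$ [5, 10].

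The next result needs no symmetry.

**Theorem 3.** *Let $n\ge1$, $B>0$ and $\rho\in(0,1)$, and let $\mathcal F$ be any finite family of procedures. There is a finitely supported slab $\Gamma$ such that, for all $t\in(0,1)$ and every nonzero $\theta_0\in[-B,B]^n$,*
$$\mathrm{FNR}(\theta_0,\hat R_t)\le\mathfrak R_{\mathcal F}(\rho\theta_0)+C\sqrt{\frac{s_{\theta_0}+\log|\mathcal F|}{t\,(1-\rho^2)\,s_{\theta_0}\,\mu_{\theta_0}^2}}.$$

The constant does not depend on $n$ or $B$.

To see what this gives, take any bounded classes $\Theta^1,\dots,\Theta^J$ on which $s_\theta\ge s\ge1$ and $\mu_\theta\ge\mu\to\infty$, with $\log J=O(s)$. Choose $\rho$ and $v$ as after Theorem 2, and let $t\to0$ with $tv\to\infty$. Let $\mathcal F$ consist of one nearly minimax procedure for each class $\rho\Theta^j$. Theorems 1 and 3 then give, uniformly in $j$,
$$\sup_{\theta_0\in\Theta^j}\mathfrak R(\theta_0,\hat R_t)\le\inf_R\sup_{\theta_0\in\Theta^j}\mathfrak R(\rho\theta_0,R)+o(1).$$
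So one Bayes rule reaches the minimax boundaries of exponentially many arbitrary classes, and it controls the FDR on all of $\mathbb R^n$.

Finally, Theorem 1 needs neither Gaussian noise nor a correct likelihood. Let the data be $(X_1,\dots,X_n,Y)$, with values in arbitrary measurable spaces. Given known laws $Q_1,\dots,Q_n$, consider
$$H_{0,i}:\quad X_i\text{ has law }Q_i\text{ and is independent of }\big((X_j)_{j\ne i},Y\big). \tag{10}$$

A *working model* consists of a parameter $\vartheta\sim\Gamma$, a set $K=K(\vartheta)\subset[n]$, and a positive likelihood $L_\vartheta(x_K,y)$, all measurable. The likelihood is taken relative to $\bigotimes_iQ_i$ and some measure for $y$. As in (2), draw $w\sim\mathrm{Beta}(1,c|K|+1)$ and keep each element of $K$ with probability $w$ to form $S$. Erased coordinates are redrawn from their null laws, so that $(\vartheta,S)$ has likelihood
$$L_{\vartheta,S}(x_S,y)=\int L_\vartheta(x_K,y)\prod_{i\in K\setminus S}dQ_i(x_i). \tag{11}$$
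Assume that the marginal likelihood is finite everywhere. The posterior of $S$ then defines $\ell_i$, $u_i$ and $\hat R_t$ as before.

**Theorem 4.** *For every working model and every law of the data, (6) and (7) hold, the true nulls being the indices that satisfy (10).*

This covers independent uniform null $p$-values with arbitrary alternatives. It also covers regression in the model-X setting [9] with independent covariates. There $X_i$ is the $i$th column of the design, and (10) says that $Y$ is independent of $X_i$ given the other columns.

For instance, take a standard Gaussian design and a linear working model with parameters $(\beta,\sigma^2)$. Then (11) is the linear model with coefficients $\beta_S$ and noise variance $\sigma^2+\|\beta_{K\setminus S}\|_2^2$. The FDR bound holds for every sample size and dimension, even if the true regression is not linear.

## 4. Further procedures

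### 4.1. Thresholding and averaging $\ell$-values

The $\ell$-value rule rejects $\{i:\ell_i\le t\}$. The cumulative rule [2, 23] rejects as many of the smallest $\ell$-values as possible, subject to $f(R)\le t$. Neither satisfies an analogue of Theorem 1.

**Proposition 1.** *Let $c=4$, $t\in(0,1/2]$ and $\epsilon>0$. There exist $n$, a slab $\Gamma$ and $\theta_0\in\mathbb R^n$ for which both rules have FDR at least $1-\epsilon$.*

In the example, the posterior is sure that many signals exist but cannot locate them. This raises $w$, and null coordinates are rejected as a result. The rule $\hat R_t$ is protected by (5), which demands more certainty when only a small share of the signals is reported.

### 4.2. A bound for all rejection sets

The ratio $f/\tau$ gives a frequentist guarantee for any rule, in the simultaneous sense of [14].

**Theorem 5.** *In the setting of Theorem 1 or Theorem 4, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$, every $R\subset[n]$ with $\tau(R)>0$ has true false discovery proportion at most*
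$$\frac{f(R)}{\tau(R)}+\sqrt{\frac{f(R)}{c\,\alpha\,\tau(R)}}.$$

## 5. Discussion

For the priors (2), the choice of slab affects only the power. The type I error bound rests on the single weight $w$ and on the loss.

The results have limits. They concern a different rule from those of [10], so they do not contain the theorems of that paper. Hyperparameters must be integrated out, as we prove nothing for plug-in estimates or approximate posteriors. Independence of the nulls is used in an essential way. The FDR may be well below $t$, and the power bounds are informative only when $\mu$ is large. The slab of Theorem 3 is not explicit, and posterior computation can be hard even for explicit slabs.

A natural next question is whether some analogue of the $q$-value rule spends the whole level $t$ and remains valid for every joint slab.

## 6. Preliminaries for the proofs

### 6.1. Two score inequalities

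We work in the setting of Theorem 4. Model (1) is the special case with no $Y$, $Q_i=\mathcal N(0,1)$, $K=S_\vartheta$ and $L_\vartheta(x)=\exp(\langle\vartheta,x\rangle-\|\vartheta\|_2^2/2)$. In that case (11) sets the erased coordinates of $\vartheta$ to zero.

Given $|K|=k$, a fixed subset of $K$ of size $j$ equals $S$ with probability
$$p_{j,k}=(ck+1)\int_0^1w^j(1-w)^{(c+1)k-j}\,dw.$$
The posterior probability of a set $S$ is $m_S/Z$, where
$$m_S=\int\mathbf 1\{S\subset K\}\,p_{|S|,|K|}\,L_{\vartheta,S}\,d\Gamma(\vartheta),\qquad Z=\sum_{S\subset[n]}m_S.$$
The function $m_S$ does not depend on $x_i$ for $i\notin S$, and $m_\emptyset>0$. Let $E_i$ denote integration of $x_i$ against $Q_i$, with the other variables held fixed.

**Lemma 1.** *With $\delta=1/(c+1)$ and $\kappa=1/c$, for every $S\subset[n]$,*
$$\sum_{i\notin S}E_i\,m_{S\cup\{i\}}\le\delta\,(|S|+1)\,m_S,\qquad E_i\,m_{S\cup\{i\}}\le\kappa\,m_S\quad(i\notin S). \tag{12}$$

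*Proof.* Let $j=|S|$. By (11) and Tonelli's theorem, for $i\notin S$,
$$E_i\,m_{S\cup\{i\}}=\int\mathbf 1\{S\subset K,\ i\in K\}\,p_{j+1,|K|}\,L_{\vartheta,S}\,d\Gamma(\vartheta).$$
For $j<k$, the recursion for the Beta function gives
$$\frac{p_{j+1,k}}{p_{j,k}}=\frac{j+1}{(c+1)k-j}. \tag{13}$$
This ratio is at most $k/(ck+1)\le1/c$, which proves the second inequality. Summing over $i\notin S$ produces a factor $k-j$ in the integral. Since $(k-j)/((c+1)k-j)\le1/(c+1)$, the first inequality follows. ∎

**Remark 2.** The proofs of Theorems 1, 4 and 5 use the law of $w$ only through (12), and $1/c$ enters as $\delta(1+\kappa)$. Suppose instead that $w$ is uniform on $[0,1/2]$. Integration by parts gives $(k-j)p_{j+1,k}\le(j+1)p_{j,k}$, and $p_{j+1,k}\le p_{j,k}$ because $w\le1-w$. The three theorems then hold with $1/c$ replaced by $2$.

When $c=4$, the probability that nothing is erased is $p_{k,k}=\binom{5k+1}k^{-1}\ge(6e)^{-k}\ge e^{-3k}$. In model (1), this gives
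$$\Pi(d\theta)\ge e^{-3s_\theta}\,\Gamma(d\theta). \tag{14}$$

### 6.2. Deterministic properties of the Bayes rule

Put $N=\Pi[\,|S|\mid X]$ and $\Lambda(D)=\sum_{i\in D}\ell_i$.

**Lemma 2.** *(i) For all $R\subset[n]$ and $i\in[n]$, we have $\tau(R)\le|R|\,u_i+\ell_i$.*

*(ii) If $R$ is a minimiser in (4) and $i\in R$, then*
$$\frac1{|R|}\le\frac{2t}{1-t}\,\frac{u_i}{\ell_i}.$$

*(iii) If $R$ is a minimiser in (4), then for every $D\subset[n]$,*
$$|D\setminus R|\le\Lambda(D)+\sqrt{\Lambda(D)N/t}.$$

*Proof.* (i) The quantity $\tau(R)$ is the posterior mean of $|S\cap R|/(1\vee|S|)$. Bound this ratio by $|R|/|S|$ when $i\in S$, and by $1$ otherwise.

(ii) Let $r=|R|$. If $r\ge2$, comparison with $R\setminus\{i\}$ gives
$$\frac{\ell_i-f(R)}{r-1}=f(R)-f(R\setminus\{i\})\le tu_i.$$
Hence $\ell_i\le f(R)+t(r-1)u_i$, which is also true for $r=1$. By (5) and (i), $f(R)\le t(ru_i+\ell_i)$. Together these give $(1-t)\ell_i\le t(2r-1)u_i$.

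(iii) Let $U=D\setminus R$, which we may assume nonempty. We have $f(R\cup U)\le f(R)+f(U)$, so comparison with $R\cup U$ gives $t\tau(U)\le f(U)=\Lambda(U)/|U|$. By the Cauchy–Schwarz inequality,
$$(|U|-\Lambda(U))^2=\Pi\big[|S\cap U|\,\big|\,X\big]^2\le\tau(U)\;\Pi\big[|S\cap U|\,|S|\,\big|\,X\big]\le\tau(U)\,|U|\,N\le\frac{\Lambda(U)N}t.$$
Take square roots and use $\Lambda(U)\le\Lambda(D)$. ∎

## 7. Proof of the main results

### 7.1. Heuristic

In [10], the score equation for the weight can be written $n\hat w=\sum_i(1-\ell_i)$. It equates the prior and posterior numbers of signals. The first inequality of (12) plays the same role: the total prior odds of adding one more signal are at most a constant times $|S|+1$.

For a null coordinate, $u_i/\ell_i$ is roughly its prior odds, divided by $|S|+1$ and multiplied by a likelihood ratio of mean one. The sum over the nulls should therefore have bounded mean.

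The difficulty is that each term involves a different posterior, the one conditioned on $i\notin S$. The second inequality of (12) lets us replace all of these by a single posterior, at the price of a factor $1+\kappa$.

### 7.2. Proof of Theorems 1, 4 and 5

Let $\mathcal H_0$ be the set of true nulls, and let $E$ be the expectation under the true law. In the general model, conditioning on $X$ means conditioning on all the data.

**Lemma 3.** *For every nonnegative function $h$ on the integers,*
$$E\sum_{i\in\mathcal H_0}\frac{\Pi[\,h(|S|)\mathbf 1\{i\in S\}\mid X]}{\ell_i}\le\frac1c\;E\,\Pi\big[(|S|+1)\,h(|S|+1)\,\big|\,X\big].$$

*Proof.* Define
$$Z_i=\sum_{S\not\ni i}m_S>0,\qquad A_i=\sum_{S\not\ni i}h(|S|+1)\,E_i\,m_{S\cup\{i\}}.$$
Neither depends on $x_i$. The $i$th summand on the left is $Z_i^{-1}\sum_{S\not\ni i}h(|S|+1)m_{S\cup\{i\}}$.

For $i\in\mathcal H_0$, condition (10) gives $E[F]=E[E_iF]$ for every $F\ge0$. The $i$th summand therefore has expectation $E[A_i/Z_i]$.

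The second inequality of (12) gives $E_iZ\le(1+\kappa)Z_i$. By Jensen's inequality,
$$\frac{A_i}{Z_i}\le(1+\kappa)\frac{A_i}{E_iZ}\le(1+\kappa)\,E_i\Big[\frac{A_i}Z\Big].$$
Using (10) again, $E[A_i/Z_i]\le(1+\kappa)E[A_i/Z]$.

All the terms now have the same denominator. By the first inequality of (12),
$$\sum_{i=1}^nA_i=\sum_Sh(|S|+1)\sum_{i\notin S}E_i\,m_{S\cup\{i\}}\le\delta\sum_S(|S|+1)\,h(|S|+1)\,m_S.$$
Divide by $Z$, take expectations, and note that $\delta(1+\kappa)=1/c$. ∎

Let $\mathcal E=\sum_{i\in\mathcal H_0}u_i/\ell_i$. Lemma 3 with $h(j)=1/(1\vee j)$ gives $E\,\mathcal E\le1/c$, which is (6). Summing Lemma 2(ii) over $i\in\hat R_t\cap\mathcal H_0$ shows that the FDP of $\hat R_t$ is at most $2t\mathcal E/(1-t)$. This gives (7), and Theorems 1 and 4 are proved.

For Theorem 5, let $\tau(R)>0$ and put $r=|R|$, $V=R\cap\mathcal H_0$ and $x=|V|/r$. By the Cauchy–Schwarz inequality and Lemma 2(i),
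$$\frac{\tau(R)\,|V|^2}{r\,f(R)}\le\sum_{i\in V}\frac{\tau(R)}{\ell_i}\le r\,\mathcal E+|V|.$$
With $a=f(R)/\tau(R)$, this reads $x^2\le a(\mathcal E+x)$. It follows that $x\le a+\sqrt{a\mathcal E}$. By Markov's inequality, $\mathcal E\le1/(c\alpha)$ with probability at least $1-\alpha$, and this event does not depend on $R$. ∎

### 7.3. A pointwise bound on the FNR

From now on we work in model (1) with $c=4$. Let $\overline{\mathrm{FNR}}(\theta_0)$ be the expectation of the largest FNP among all minimisers in (4). We bound this quantity, so ties play no role.

Lemma 3 with $h=1$ gives $E_{\theta_0}N\le s_{\theta_0}+(E_{\theta_0}N+1)/4$. Hence, for $\theta_0\ne0$,
$$E_{\theta_0}N\le3s_{\theta_0}. \tag{15}$$

Fix $\rho$ and $\mathcal F$, and put $\sigma=\sqrt{1-\rho^2}$. Let $\xi\sim\mathcal N(0,I_n)$ be independent of everything else, and set
$$X^\circ=\rho X+\sigma\xi,\qquad X'=\sigma X-\rho\xi.$$
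Under $P_\theta$ these vectors are independent, with laws $P_{\rho\theta}$ and $P_{\sigma\theta}$. Expectations below include $\xi$.

For $s\in[n]$, $R\in\mathcal F$ and $S\subset[n]$, define
$$T_{s,R}(S)=\sum_{i\in R(X^\circ)\setminus S}\log\Big(1+\frac{s\,e^{X_i'^2/4}}{\sqrt2\,|R(X^\circ)|}\Big),\qquad T(S)=\max_{s,R}\big(T_{s,R}(S)-2s-\log|\mathcal F|\big)_+.$$
Thus $T(S)$ is large when $S$ omits many coordinates that a competitor selects from $X^\circ$ and that $X'$ confirms. Set
$$\Psi_\Gamma(\theta_0)=E_{\theta_0}\,\Pi[\,T(S)\mid X],$$
where the posterior mean is over $S$, with $X$ and $\xi$ fixed.

**Lemma 4.** *For every distribution $\Gamma_0$ on $\mathbb R^n$, we have $\int\Psi_\Gamma\,d\Gamma_0\le\mathrm{KL}(P_{\Gamma_0}\|P_\Pi)+1$.*

*Proof.* Under $P_\theta$ and given $X^\circ$, the variables $X_i'$ with $i\notin S_\theta$ are independent standard Gaussians. Each satisfies $Ee^{X_i'^2/4}=\sqrt2$. Since $(1+s/r)^r\le e^s$ for $r\ge1$, we get $E_\theta e^{T_{s,R}(S_\theta)}\le e^s$. Therefore, for every $\theta$,
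$$E_\theta\,e^{T(S_\theta)}\le1+\sum_{s\ge1}e^{-s}\le2.$$

Let $\mathbb Q$ be the law of $(\theta,X,\xi)$ when $\theta\sim\Pi$ and $X\sim P_\theta$. Let $\mathbb Q'$ be its law when $X\sim P_{\Gamma_0}$ and $\theta\sim\Pi[\,\cdot\mid X]$. The two laws agree conditionally on $X$, so $\mathrm{KL}(\mathbb Q'\|\mathbb Q)=\mathrm{KL}(P_{\Gamma_0}\|P_\Pi)$. The Donsker–Varadhan inequality gives
$$\int\Psi_\Gamma\,d\Gamma_0=E_{\mathbb Q'}T(S_\theta)\le\mathrm{KL}(\mathbb Q'\|\mathbb Q)+\log E_{\mathbb Q}e^{T(S_\theta)},$$
and the last term is at most $\log2$. ∎

**Lemma 5.** *Let $\theta_0\in\Theta(s,\mu)$ and $v=\sigma^2\mu^2$. Then*
$$\overline{\mathrm{FNR}}(\theta_0)\le\mathfrak R_{\mathcal F}(\rho\theta_0)+4\sqrt{\Delta/t},\qquad\Delta=\frac{32\,(\Psi_\Gamma(\theta_0)+2s+\log|\mathcal F|)}{s\,v}.$$

*Proof.* We may assume $\Delta\le1$, as the bound is trivial otherwise. Let $R\in\mathcal F$ attain $\mathfrak R_{\mathcal F}(\rho\theta_0)$. Put $R^\circ=R(X^\circ)$ and $a=e^{v/32}/\sqrt2$, and define
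$$D=\{i\in R^\circ\cap S_{\theta_0}:|X_i'|\ge\sqrt v/2\}\quad\text{if }|R^\circ|\le as,\qquad D=\emptyset\quad\text{otherwise}.$$

*Step 1: $D$ misses few more signals than $R^\circ$.* If $|R^\circ|>as$, then $\mathrm{FDP}(\theta_0,R^\circ)\ge1-1/a$. Hence $\mathbf 1\{|R^\circ|>as\}\le\mathrm{FDP}(\theta_0,R^\circ)+1/a$. For $i\in S_{\theta_0}$ we have $|\sigma\theta_{0,i}|\ge\sqrt v$, so $P_{\theta_0}(|X_i'|<\sqrt v/2)\le e^{-v/8}$. It follows that
$$E_{\theta_0}\mathrm{FNP}(\theta_0,D)\le\mathfrak R(\rho\theta_0,R)+\sqrt2e^{-v/32}+e^{-v/8}\le\mathfrak R_{\mathcal F}(\rho\theta_0)+\Delta,$$
where we used $3e^{-v/32}\le64/v\le\Delta$.

*Step 2: the $\ell$-values on $D$ are small.* For $i\in D$, the logarithm in $T_{s,R}$ is at least $\log(e^{v/16}/(\sqrt2a))=v/32$. All its other terms are nonnegative. Therefore
$$\frac v{32}\Lambda(D)\le\Pi[\,T_{s,R}(S)\mid X]\le\Pi[\,T(S)\mid X]+2s+\log|\mathcal F|.$$
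Taking expectations gives $E_{\theta_0}\Lambda(D)\le s\Delta$.

*Step 3: the Bayes rule contains most of $D$.* Lemma 2(iii) is deterministic, so it applies to the random set $D$. With the Cauchy–Schwarz inequality, Step 2 and (15), it yields
$$\overline{\mathrm{FNR}}(\theta_0)\le E_{\theta_0}\mathrm{FNP}(\theta_0,D)+\Delta+\sqrt{3\Delta/t}.$$
Insert Step 1 and use $\Delta\le\sqrt{\Delta/t}$. ∎

### 7.4. Proof of Theorem 2 and its corollaries

*Theorem 2.* Let $\Gamma_1$ be the law of $\theta'$ in (8). By (14), $P_\Pi\ge e^{-H-3s}P_{\Gamma_1}$. Joint convexity of KL then gives
$$\mathrm{KL}(P_{\Gamma_0}\|P_\Pi)\le H+3s+\mathrm{KL}(P_{\Gamma_0}\|P_{\Gamma_1})\le H+3s+\tfrac12E\|\theta_0-\theta'\|_2^2\le H+4s.$$
By Lemma 4, $\int\Psi_\Gamma\,d\Gamma_0\le H+5s$. Integrate Lemma 5 against $\Gamma_0$ and use the concavity of the square root. This proves the theorem, with $\overline{\mathrm{FNR}}$ on the left side. ∎

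*Implication (9).* Form $\theta'$ by adding independent uniform variables on $[-1,1]$ to the nonzero entries of $\theta_0$. Then $\|\theta_0-\theta'\|_2^2\le s$, and the support is almost surely unchanged. Given the support, the nonzero entries of $\theta'$ lie in $[-B-1,B+1]$ and have joint density at most $1$. On this interval the Cauchy density is at least $B^{-5}$, because $B\ge2$. Hence $\Gamma_\pi\ge e^{-H_0}B^{-5s}\,\mathrm{Law}(\theta')$. ∎

*Corollary 1.* Let $\Gamma_0$ be the law of $g\theta_0$ for $g$ uniform on $G$. Then $\pi_0$ is uniform on the orbit of $S_{\theta_0}$, so (9) applies with $H_0=s\log2+\log O_G(s)$. The prior is $G$-invariant, so the set of minimisers in (4) is equivariant. Thus $\overline{\mathrm{FNR}}$ is constant on the orbit of $\theta_0$, and the bound just proved gives the claim. ∎

*Corollary 2.* We first show that $O_G(s)\le d^{s-1}$. List the elements of a set in increasing order. For each consecutive pair, record the height in $\{1,\dots,d\}$ of its lowest common ancestor.

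Two sets with the same record lie in the same orbit, by induction on $d$. Indeed, the value $d$ occurs at most once in a record. If it occurs, it splits the record into those of the left and right halves. If it does not, each set lies in one half, and we may swap the halves. The bound on $O_G(s)$ follows.

Next, every interval is a union of at most $2d$ dyadic intervals. Let $\mathcal F$ consist of the procedures
$$R_A=\{i\in A:|X_i|\ge\sqrt{2\log(m/s)}\},$$
where $A$ ranges over unions of at most $2qd$ dyadic intervals with $|A|\le m$. Then $\log|\mathcal F|\le2qd\log(2n)=O(s)$. Since $G$ maps dyadic intervals to dyadic intervals, every $g\theta_0$ is supported in one such $A$.

Choose $v$ with $\log(B\log n)=o(v)$ and $v=o(\mu)$. Put $1-\rho^2=v/\mu^2$, so that $\rho\mu=\mu-o(1)$. Under $\rho\,g\theta_0$, the matching procedure $R_A$ misses each signal independently, with probability at most $\overline\Phi(b)+o(1)$. As $s\to\infty$, it makes at least a constant multiple of $s$ true discoveries with probability tending to one.

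Its expected number of false discoveries is at most $2m\overline\Phi(\sqrt{2\log(m/s)})$. This is $o(s)$, because $m/s\to\infty$. Hence $\mathfrak R_{\mathcal F}(\rho\,g\theta_0)\le\overline\Phi(b)+o(1)$ uniformly.

The remainder in Corollary 1 is $O(\{\log(B\log n)/(tv)\}^{1/2})$, which tends to zero. The FDR bound is Theorem 1. ∎

### 7.5. Proof of Theorem 3

Choose $\eta>0$ such that $B/\eta$ is an integer and $\eta\sqrt n\le1/(2B)$. Let $\mathcal G=(\eta\mathbb Z)^n\cap[-B,B]^n$. For a distribution $\Gamma$ on $\mathcal G$ and $\theta\in\mathcal G$, put
$$F(\Gamma,\theta)=\Psi_\Gamma(\theta)-3s_\theta-1.$$
Posterior probabilities are continuous in $\Gamma$, and $0\le T(S)\le T(\emptyset)$, which is integrable. So $F$ is continuous in $\Gamma$ by dominated convergence.

By the data processing inequality and (14),
$$\mathrm{KL}(P_\Gamma\|P_{\Pi_\Gamma})\le\mathrm{KL}(\Gamma\|\Pi_\Gamma)\le3\sum_\theta\Gamma(\theta)s_\theta.$$
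Lemma 4 with $\Gamma_0=\Gamma$ then gives
$$\sum_\theta\Gamma(\theta)F(\Gamma,\theta)\le0\qquad\text{for every }\Gamma. \tag{16}$$

Let $M(\Gamma)=\sum_{\theta\in\mathcal G}F(\Gamma,\theta)_+$. The map
$$\Gamma\longmapsto\frac{\Gamma(\cdot)+F(\Gamma,\cdot)_+}{1+M(\Gamma)}$$
sends the simplex of distributions on $\mathcal G$ continuously into itself. By Brouwer's theorem it has a fixed point $\Gamma$, at which $F(\Gamma,\theta)_+=M(\Gamma)\Gamma(\theta)$ for all $\theta$. If $M(\Gamma)>0$, then $F(\Gamma,\cdot)>0$ on the support of $\Gamma$, contradicting (16). Hence $M(\Gamma)=0$, which means
$$\Psi_\Gamma(\theta)\le3s_\theta+1\qquad\text{for all }\theta\in\mathcal G.$$
This $\Gamma$ does not depend on $t$, and Lemma 5 proves the theorem on $\mathcal G\setminus\{0\}$.

For a general nonzero $\theta_0\in[-B,B]^n$, round each entry away from zero to get $\tilde\theta\in\mathcal G$. The support is unchanged and $\mu_{\tilde\theta}\ge\mu_{\theta_0}$. The total variation distance between $P_{\theta_0}$ and $P_{\tilde\theta}$ is at most $\eta\sqrt n/2$, and the same holds for $P_{\rho\theta_0}$ and $P_{\rho\tilde\theta}$.

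Passing from $\tilde\theta$ to $\theta_0$ therefore changes the FNR and $\mathfrak R_{\mathcal F}$ by at most $3\eta\sqrt n/2\le1/B$ in total. The square root in the theorem is at least $1/B$, so this error is absorbed by adding $1$ to $C$. ∎

### 7.6. Proof of Proposition 1

Split $[n]$ into blocks $K_0,\dots,K_m$ of size $k$. The slab picks $j$ uniformly in $\{1,\dots,m\}$ and sets $\vartheta_i=1$ on $K_0$, $\vartheta_i=\eta$ on $K_j$, and $\vartheta_i=0$ elsewhere. Let $\theta_0$ equal $0$ on $K_0$ and $\eta^{-2}$ on all other blocks.

Keep the noise fixed and let $\eta\to0$. Outside $K_0$, the likelihood ratios are $\exp(\eta X_i-\eta^2/2)=e^{1/\eta}(1+o(1))$. The posterior of $S$ therefore converges to the law of $K_j\cup U$. Here $j$ is uniform, and $U\subset K_0$ has probability proportional to $p_{k+|U|,2k}\prod_{i\in U}e^{\varepsilon_i-1/2}$. Consequently
$$\ell_i\to1-\frac1m\quad(i\notin K_0),\qquad\ell_i\to\ell_i^*=\frac1{1+W_ie^{\varepsilon_i-1/2}}\quad(i\in K_0).$$
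By (13), $W_i$ is a weighted average of the numbers $(l+1)/(10k-l)$, $k\le l<2k$. Thus $1/9\le W_i\le1/4$. The law of $(\ell_i^*)_{i\in K_0}$ does not depend on $m$.

As $k\to\infty$, we have $\min_i\ell_i^*\to0$ in probability. By Jensen's inequality and the law of large numbers,
$$\frac1k\sum_{i\in K_0}\ell_i^*\ge\Big(1+\frac1{4k}\sum_{i\in K_0}e^{\varepsilon_i-1/2}\Big)^{-1}\longrightarrow\frac45>t.$$
For fixed $k$, we also have $\max_i\ell_i^*<1$ almost surely.

Choose first $k$ large, then $m$ large, then $\eta$ small. With probability at least $1-\epsilon$,
$$\min_{i\in K_0}\ell_i<t<\frac1k\sum_{i\in K_0}\ell_i\qquad\text{and}\qquad\max_{i\in K_0}\ell_i<\min_{i\notin K_0}\ell_i.$$
On this event each of the two rules rejects a nonempty subset of $K_0$ and nothing else. Its FDP is then equal to one. ∎
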